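# A Short Proof of the Equivalence of Two Stocking and Product Offer Formulations Under the Multinomial Logit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Topaloglu (2013) shows that a joint stocking and product offer problem under the multinomial logit model, with one decision variable for each set of products, is equivalent to a problem whose size is linear in the number of products. We give a short proof of this theorem in its original setting of positive preference weights. We treat the desired fraction of customers for each product as a quota and offer the product until its quota is met. Since no quota is exceeded, at least the desired fraction of customers leave without a purchase, and this fact forces every quota to be met. The proof uses no sorting, change of variables, formula for the offer durations or polyhedral theory. It applies to all feasible solutions and produces nested offer sets.

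**Keywords:** Assortment; multinomial logit; sales based formulation; nested offer sets.

&nbsp;

A retailer that changes its assortment over a selling season can describe its plan in two ways. It can list how long each set of products is on offer, or it can list what fraction of the customers should choose each product. The first description can be implemented directly, but it takes $2^n$ numbers when there are $n$ products. The second is compact, but it is useful only if we know which fractions can be achieved. The main theorem of Topaloglu (2013), Theorem 1 in that paper, shows that one equation and $n$ inequalities, along with nonnegativity, settle this question under the multinomial logit model.

In this paper, we give a simpler proof of that theorem. One direction follows by averaging. The work lies in the other direction, where we are given the fractions and need offer durations that achieve them. The standard constructive proofs write down the durations and verify them by substitution. We never compute the durations. We let the selling horizon run and withdraw each product when it reaches its desired fraction. Whatever durations result, they are nonnegative and add up to the length of the horizon. The easy direction of the theorem therefore applies to them, and it shows in one line that no product falls short.

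Our contributions are as follows. 1) We prove the equivalence for all feasible solutions, assuming only that the preference weights are positive and using no outside result. The withdrawal rule is known, and our contribution is the argument that turns it into a proof of the theorem. 2) We read off the nested structure of the offer sets from the same proof. 3) We show that the argument also recovers the known description of the achievable fractions under the Markov chain choice model, when customers may leave with positive probability at every transition.

Section 1 discusses earlier proofs and the origins of the rule. Section 2 states the two formulations. Section 3 proves their equivalence. Section 4 treats the Markov chain choice model. Section 5 gives closing remarks.

## 1 Literature Review

The compact constraints originate with Gallego, Ratliff and Shebalov (2015), whose paper circulated in 2011 and establishes the equivalence of two linear programs through duality. To handle a nonlinear objective function, Topaloglu (2013) sorts the products, gives a formula for the durations of $n+1$ nested sets and checks it by a summation by parts and a telescoping sum. This construction remains in use; see El Housni, Feng and Topaloglu (2025). Li, Wang and Zhang (2026) describe it in terms of a moving threshold.

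A second approach builds on the change of variables of Charnes and Cooper (1962). One rescales the desired fractions to a point in the unit cube, writes this point as a mixture of vertices and reweights each vertex by its total preference weight. He, Liu and Tawarmalani (2023) develop this idea for general fractional programs, and Deng, Li and Liu (2026) give a concise version for offer sets of limited cardinality. With the cardinality limit dropped, this is the simplest earlier proof that we know, and we compare our proof with it in Section 3.

The process that we use comes from work on stockout based substitution, where deterministic demand depletes the products one after another; see Honhon, Gaur and Seshadri (2010). Liang, Jasin and Uichanco (2021) relate this process to linear programs under the multinomial logit model. Closest to our work, Sun, Udwani and Shen (2024) observe that an optimal solution to the choice based linear program yields initial inventories under which the process earns the same revenue. Removing products one at a time to match target probabilities is also the idea behind the probability matching of Goyal, Iyengar and Udwani (2020) and the sub-assortment sampling of Feng, Niazadeh and Saberi (2025). Their targets are bounded by the choice probabilities of a single offer set, which need not hold here. Feldman and Topaloglu (2017) recover nested offer sets by successive removals under the Markov chain choice model.

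We therefore claim no novelty for the process or for its connection to the compact constraints. What we add is a direct verification that looks only at the end of the horizon. We have not seen it used to prove the equivalence, although similar comparisons may appear within analyses of stockout based substitution.

## 2 Problem Formulation

We keep the notation of Topaloglu (2013). The selling horizon is $[0,1]$ and arrivals are Poisson with rate $\lambda$. Product $i \in \{1,\ldots,n\}$ has unit revenue $p_i$, unit cost $c_i$ and preference weight $v_i>0$. The no purchase option has index $0$ and preference weight $v_0>0$. For $S \subseteq \{1,\ldots,n\}$, let $V(S)=v_0+\sum_{i\in S}v_i$. A customer who is offered $S$ chooses option $i$ with probability $P_i(S)=v_i/V(S)$ if $i \in S\cup\{0\}$, and with probability $P_i(S)=0$ otherwise. Sums over $S$ range over all subsets of the products, including the empty set.

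The first formulation chooses a stocking quantity $x_i$ for each product and an offer duration $y(S)$ for each set. Writing $\mathsf{Pois}(\alpha)$ for a Poisson random variable with mean $\alpha$, it is

$$\max \quad \sum_{i=1}^n p_i\,\mathbb{E}\Big\{\min\Big\{\mathsf{Pois}\Big(\lambda\sum_S P_i(S)\,y(S)\Big),x_i\Big\}\Big\}-\sum_{i=1}^n c_i\,x_i \tag{1}$$

$$\text{subject to}\quad \sum_S y(S)=1 \tag{2}$$

$$y\ge 0,\quad x\ge 0. \tag{3}$$

The second formulation replaces $y$ with $w=(w_0,w_1,\ldots,w_n)$, where $w_i$ is the desired fraction of customers choosing option $i$. It is

$$\max\quad \sum_{i=1}^n p_i\,\mathbb{E}\big\{\min\{\mathsf{Pois}(\lambda\,w_i),x_i\}\big\}-\sum_{i=1}^n c_i\,x_i \tag{4}$$

$$\text{subject to}\quad \sum_{i=0}^n w_i=1 \tag{5}$$

$$\frac{w_i}{v_i}\le\frac{w_0}{v_0}\qquad i=1,\ldots,n \tag{6}$$

$$w\ge 0,\quad x\ge 0. \tag{7}$$

Since constraints (6) divide by the preference weights, their positivity is part of the original setting.

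## 3 Equivalence of the Formulations

The next theorem is the result of Topaloglu (2013), stated for all feasible solutions.

**Theorem 1** *Assume that $v_0,\ldots,v_n>0$. From any feasible solution to either one of problems* (1)-(3) *and* (4)-(7)*, we can construct a feasible solution to the other with the same stocking quantities and objective value. In particular, the two problems have the same optimal value, and optimal solutions are carried to optimal solutions.*

*Proof.* Let $(y,x)$ be feasible to problem (1)-(3) and put $u_i=\sum_S P_i(S)\,y(S) \ge 0$ for $i=0,\ldots,n$. For each $S$, the choice probabilities add up to one and satisfy $P_i(S)/v_i\le P_0(S)/v_0$, with equality when $i\in S$. Averaging with the weights $y(S)$ gives

$$\sum_{i=0}^n u_i=1 \quad\text{and}\quad \frac{u_i}{v_i}\le\frac{u_0}{v_0},\ \text{ with equality if product } i \text{ is always offered,} \tag{8}$$

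where always offered means that $i \in S$ whenever $y(S)>0$. Thus $(u,x)$ is feasible to problem (4)-(7), and it has the same objective value as $(y,x)$.

Conversely, let $(w,x)$ be feasible to problem (4)-(7). Consider the following *quota rule* on the time interval $[0,1]$.

> Start by offering all products. While the set $S$ is on offer, the share of product $i$, initially zero, grows at rate $P_i(S)$. Withdraw product $i$ as soon as its share equals $w_i$.

The rule is well defined, since there are at most $n$ withdrawals and the shares grow linearly between them. Let $y(S)$ be the length of time for which $S$ is on offer. Then $(y,x)$ is feasible to problem (1)-(3), so (8) holds for the corresponding $u$, and $u_i$ is the final share of product $i$.

The rule ensures that $u_i\le w_i$ for every product. Since $u$ and $w$ both add up to one, we get $u_0\ge w_0$. If some product had $u_i<w_i$, then it would always be offered, and (8) and (6) would give

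$$\frac{u_i}{v_i}=\frac{u_0}{v_0}\ge\frac{w_0}{v_0}\ge\frac{w_i}{v_i}, \tag{9}$$

a contradiction. Hence $u_i=w_i$ for every product, so $(y,x)$ has the same objective value as $(w,x)$. $\square$

The quota rule is a deterministic calculation made before any customer arrives. It involves neither the stocking quantities nor the realized demand, so it produces a static policy, as problem (1)-(3) requires. For an example, take $v_0=v_1=v_2=1$ and $(w_0,w_1,w_2)=(1/2,\,2/5,\,1/10)$. Both shares grow at rate $1/3$ until product 2 is withdrawn at time $3/10$. The share of product 1 then grows at rate $1/2$ and reaches $2/5$ at time $9/10$. We obtain $y(\{1,2\})=3/10$, $y(\{1\})=3/5$ and $y(\varnothing)=1/10$.

To see what is saved, we compare the second half of the proof with the alternatives.

- The sorting proof needs an ordering of the products, a formula for $y$ and a telescoping calculation that verifies the formula.
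- The reweighting proof checks that $w_0>0$, passes to the point with coordinates $(w_i/v_i)/(w_0/v_0)$ and decomposes this point into vertices of the cube. It then multiplies the weight of each vertex $S$ by $V(S)\,w_0/v_0$ and verifies the total duration and the fractions by substitution. Nested sets require a particular choice of decomposition.
- One can also identify the extreme points of the feasible set of $w$ by counting tight constraints. This route relies on the characterization of extreme points as basic solutions and on the theorem that a polytope is the convex hull of its extreme points. It leaves the durations to be found separately.

Our proof has no auxiliary decomposition and no formula to find or verify. The feasibility of $y$ is automatic, and the only fact needed about the choice model is (8), which the easy direction has already supplied. What remains is the comparison (9).

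The structural result of Topaloglu (2013) comes from the same construction.

**Proposition 2** *Assume that $v_0,\ldots,v_n>0$. For any feasible solution to problem* (1)-(3)*, there is a feasible solution with the same objective value that offers at most $n+1$ sets, and these sets are nested. In particular, any optimal solution can be replaced with one of this form.*

*Proof.* Pass to problem (4)-(7) and back as in the proof of Theorem 1. The quota rule only withdraws products, and it does so at most $n$ times. $\square$

Although the proof does not need it, the original formula for the durations can also be read off from the rule. Let $\theta$ be a clock that starts at zero and runs at rate $1/V(S)$ while $S$ is on offer. It ends at $u_0/v_0=w_0/v_0$. As long as product $i$ is offered, its share is $v_i\,\theta$, so it is withdrawn when $\theta=w_i/v_i$. Index the products so that these ratios are nonincreasing, and interpret $w_{n+1}/v_{n+1}$ as zero. For $i=0,\ldots,n$, the set $S_i=\{1,\ldots,i\}$ is then offered while $\theta$ moves from $w_{i+1}/v_{i+1}$ to $w_i/v_i$, which takes

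$$y(S_i)=\Big[\frac{w_i}{v_i}-\frac{w_{i+1}}{v_{i+1}}\Big]\,V(S_i)$$

time units. The rule therefore yields exactly the solution in Topaloglu (2013).

## 4 Markov Chain Choice Model

The sorting and reweighting proofs both work with the denominator $V(S)$, whereas our proof uses only the linear relations in (8). In this section, which is not needed for Theorem 1, we apply the same argument to the Markov chain choice model of Blanchet, Gallego and Goyal (2016).

A customer first visits product $i$ with probability $\gamma_i$. If the product that she visits is offered, then she chooses it. Otherwise, she moves from product $i$ to product $j$ with probability $\rho_{ij}$ and leaves with the remaining probability. We assume that $\sum_{j=1}^n\rho_{ij}<1$ for every $i$. Vectors in this section are indexed by $1,\ldots,n$.

Let $P_i(S)$ now be the probability of choosing product $i$ under this model. Let $R_i(S)$ be the expected number of visits to product $i$ when $i\notin S$, and zero when $i\in S$. The expected number of visits to product $i$ is finite and equals $P_i(S)+R_i(S)$ in both cases. Counting these visits by where they come from gives

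$$P(S)+R(S)=\gamma+\rho^{\top}R(S). \tag{10}$$

The next proposition is the fact behind the reduced linear program of Feldman and Topaloglu (2017).

**Proposition 3** *Assume that every row of $\rho$ sums to less than one. A vector $w\ge 0$ equals $\sum_S P(S)\,y(S)$ for some $y\ge0$ with $\sum_S y(S)=1$ if and only if there exists $z\ge0$ such that*

$$w+z=\gamma+\rho^{\top}z. \tag{11}$$

*In this case, the quota rule constructs such a $y$ on at most $n+1$ nested sets.*

*Proof.* For any $y \ge 0$ with $\sum_S y(S)=1$, put $u=\sum_S P(S)\,y(S)$ and $r=\sum_S R(S)\,y(S) \ge 0$. Averaging (10) gives $u+r=\gamma+\rho^\top r$, which proves necessity.

Conversely, let $(w,z) \ge 0$ satisfy (11) and obtain $y$ from the quota rule, so that $u\le w$. Subtracting (11) from the equation for $(u,r)$ gives $(I-\rho^\top)(r-z)=w-u$. Since $\rho$ is nonnegative with row sums below one, we have

$$r-z=\sum_{k=0}^{\infty}(\rho^\top)^k\,(w-u)\ge w-u.$$

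If some product had $u_i<w_i$, then it would always be offered. In that case $r_i=0$, and the last inequality would give $w_i-u_i\le -z_i\le 0$, a contradiction. Hence $u=w$. The rule only withdraws products, so it uses at most $n+1$ sets and they are nested. $\square$

## 5 Conclusion and Discussion

We proved the equivalence theorem of Topaloglu (2013) by offering each product until it meets its quota and comparing the no purchase fractions at the end of the horizon. The proof uses the objective function only through its dependence on $x$ and the choice fractions. It therefore remains valid for any objective function and side constraints that depend only on these quantities, including emergency procurement costs and salvage values.

The argument does rely on being free to offer any set of products. When the offer sets have limited cardinality, the first set used by the quota rule may not be allowed, and the reweighting argument of Deng et al. (2026) covers a case that ours does not.
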